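\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\artanh}{artanh}

\title[A Square-Root Law for Stochastic Consensus]{How Many Bayesians Lift the Shadow of Doubt?\\ A Square-Root Law for Stochastic Consensus}
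\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We add Bayesian agents to Macault's urn model of opinion exchange. On a connected undirected network, $N$ agents receive conditionally independent binary signals of accuracy $\alpha$ about a uniform binary state. In every period, each shows her neighbors one draw from her belief. Among them, $k\ge1$ know the network and apply Bayes' rule, while the others reinforce urns. We prove that a consensus emerges, and that it is almost surely the full-information posterior if and only if the Bayesians form a dominating set. Our main result determines how many signals the consensus is worth in the worst case, up to constant factors, for $\alpha$ bounded away from $1$. On every network, a greedy placement of the Bayesians secures at least order $\sqrt{kN}$ signals. On some networks, no placement and no coordinated behavior of $k$ agents does better. Hence $k$ well-placed Bayesians make every large network learn the state exactly when $kN(2\alpha-1)^4\to\infty$.
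\end{abstract}

\maketitle

\section{Introduction}

Fact checking rests on the hope that a few careful participants in a large conversation can work out what is true and bring the others round. This hope depends on how much can be learned from people who are not careful. The evidence is scattered across the population, and it reaches the fact checker only after being repeated, mixed and counted many times.

When agents report their opinions exactly, theory is optimistic. \citet{MF14} shows that one Bayesian, placed among agents who average their neighbors' reports, is generically enough for everyone to aggregate all private information. Exact reports leave the Bayesian a deterministic process to decode. \citet{M22} argues that people do not communicate in this way. They pass on one claim or the other, with probabilities given by their beliefs. He models beliefs as urns that are reinforced by the neighbors' draws, and finds that society settles on a random consensus which can favor the wrong state. False claims thus survive on a mere shadow of doubt.

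We ask how many rational agents are needed to repair such a society, and where they should sit. They face two obstacles. Sampling noise enters the urns at the same time as the evidence and is reinforced along with it. Moreover, the rational agents may be far apart, with no means of talking to each other except through the naive crowd.

\subsection{Contribution}

We keep the signals and the communication protocol of \citet{M22}, on a finite connected undirected network. A set $R$ of $k\ge 1$ agents, who know the model, draw from their Bayesian posteriors instead of from urns. They have no extra signal and no private channel.

We first show that all beliefs converge to a common limit (Theorem~\ref{th:cons}). This limit aggregates all signals if and only if every urn agent has a Bayesian neighbor (Theorem~\ref{th:dom}). Once reports are replaced by draws, complete aggregation can therefore require a positive fraction of the population to be Bayesian.

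We then measure the \emph{value} of the consensus, defined as the number of private signals with the same Hellinger affinity between the two states. Theorem~\ref{th:lower} bounds this value from below for every network and every placement. Theorem~\ref{th:upper} bounds it from above on networks of hubs and followers, whatever the members of $R$ do. Together they give our main result, Theorem~\ref{th:main}. For signal accuracy $\alpha\in(1/2,\bar\alpha]$ with $\bar\alpha<1$,
\[
\min_{G\text{ with $N$ agents}}\ \max_{|R|=k}\ \val(G,R)\ \asymp\ \sqrt{kN},
\]
with constants that depend only on $\bar\alpha$. Table~\ref{tab} compares this law with two other cases.

\begin{table}[h]
\centering
\begin{tabular}{l|l|c}
Network & Placement of the $k$ Bayesians & Order of the value\\
\hline
any regular network & any & $N$\\
worst network & best & $\sqrt{kN}$\\
worst network & worst & $k$\\
\hline
\end{tabular}
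\smallskip
\caption{Value of the consensus, for $\alpha$ bounded away from $1$.}
\label{tab}
\end{table}

For fixed $\alpha$, one well-placed Bayesian brings the expected error of the consensus down to $e^{-c\sqrt N}$ on every network, and the order $\sqrt N$ cannot be improved. For weak signals the law becomes a threshold. If $2\alpha-1=N^{-1/3}$, the population as a whole holds ample evidence, yet learning on all networks takes $k\gg N^{1/3}$ Bayesians.

\subsection{Literature}

Work on repeated communication usually takes all agents to be naive or all to be Bayesian. On the naive side, \citet{GJ10} show that the averaging rule of \citet{DG74} is wise when no agent keeps a non-vanishing influence. The urn dynamics that we use are those of \citet{M22}, although we rely on none of his results. Related urn systems on graphs are studied by \citet{ACG17} and, with stubborn vertices, by \citet{KS19}.

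On the Bayesian side, the closest paper is \citet{DMS22}. It proves that agents who all exchange draws from their posteriors agree and reach the full-information posterior. This covers the case $R=V$ of our Theorems~\ref{th:cons} and~\ref{th:dom}, for much more general signals. It also shows that two misspecified agents, who behave as interacting urns, fail to learn. It does not treat mixed populations. Those are the subject of \citet{MF14}, where reports are exact. We know of no earlier result on mixed populations that communicate by draws.

Several of our tools have precedents. The proof of consensus combines the imitation principle \citep{GK03} with a maximum principle. Lemma~\ref{le:pool} is a variational form of the argument by which agreement implies aggregation in \citet{DS99}, \citet{MMST20} and \citet{DMS22}. A similar use of orthogonality appears in \citet{KRR25}, and the exponential loss comes from boosting \citep{FHT00}. The special role of eigenvalues above $1/2$ is classical for urns \citep{J04}. The factorization of likelihoods in Theorem~\ref{th:upper} is the rectangle property of communication complexity. Counting accuracy in units of signals follows \citet{DH19}, who use a different definition suited to Gaussian signals. The main new steps are the recovery of the slow modes of the unobserved population by scattered observers (Lemmas~\ref{le:slow} and~\ref{le:snr}), and the proof that a hub passes on only boundedly many of its followers' signals, even over an infinite horizon.

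\section{The Model}

\subsection{Model}

The network $G=(V,E)$ is a connected simple undirected graph on $N\ge2$ agents. Agent $i$ has neighborhood $N(i)$ and degree $d_i$. For $R\subseteq V$, let $N[R]$ consist of $R$ and all neighbors of its members. The set $R$ is \emph{dominating} if $N[R]=V$.

The state $\theta$ is uniform on $\{0,1\}$. Given $\theta$, the signals $s_i\in\{0,1\}$ are independent, and each equals $\theta$ with probability $\alpha\in(1/2,1)$. We call the value $1$ black and the value $0$ white, and write
\[
\sigma=2\theta-1,\qquad \delta=\alpha-\tfrac12,\qquad \lambda=\log\frac{\alpha}{1-\alpha},\qquad \rho=2\sqrt{\alpha(1-\alpha)}.
\]

\subsection{Beliefs and communication}

Agent $i$ holds a belief $Z_i^t\in[0,1]$ at time $t\ge0$. At time $t+1$ she shows her neighbors a draw $X_i^{t+1}\in\{0,1\}$. Let $\cG_t$ be generated by the state, the signals and all draws up to time $t$. Given $\cG_t$, the draws $X_i^{t+1}$ are independent with means $Z_i^t$.

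A nonempty set $R$ of agents is Bayesian. Every $i\notin R$ is an \emph{urn agent}. Her urn starts with one ball of color $s_i$ and receives one ball for each draw that a neighbor shows:
\begin{equation}\label{eq:urn}
Z_i^t=\frac{B_i^t}{S_i^t},\qquad B_i^t=s_i+\sum_{\tau=1}^t\sum_{j\in N(i)}X_j^\tau,\qquad S_i^t=1+d_it .
\end{equation}
In particular, her first draw is her signal. A Bayesian agent $r\in R$ knows $G$, $R$, $\alpha$ and the rules. Her belief is
\[
Z_r^t=\PP(\theta=1\mid\cF_r^t),
\]
where $\cF_r^t$ is generated by $s_r$ and by the draws of $r$ and her neighbors up to time $t$. This defines the process by induction on $t$. We write $\cF_r$ for $\cF_r^\infty$.

The \emph{full-information posterior} is $Z^*=\PP(\theta=1\mid (s_i)_{i\in V})$. Its log-odds are $\lambda\sum_i(2s_i-1)$. Given the signals, the draws are independent of $\theta$. Hence
\begin{equation}\label{eq:bdd}
Z_r^t=\E[Z^*\mid\cF_r^t]\in[\eta,1-\eta],\qquad \eta=(1+e^{\lambda N})^{-1}.
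\end{equation}

\begin{definition}
For a sigma-field $\cH$, let $p=\PP(\theta=1\mid\cH)$ and $\beta(\cH)=2\,\E\sqrt{p(1-p)}$. The \emph{value} of $\cH$ is the number $\val(\cH)$ such that $\beta(\cH)=\rho^{\val(\cH)}$.
\end{definition}

The quantity $\beta(\cH)$ is the Hellinger affinity between the laws induced on $\cH$ by the two states. The value increases with $\cH$, by Jensen's inequality, and $n$ private signals have value exactly $n$. Since $\E|p-\theta|=2\E[p(1-p)]$ and $\rho^2=1-4\delta^2$,
\begin{equation}\label{eq:err}
\tfrac12\rho^{2\val(\cH)}\le \E|p-\theta|\le\tfrac12\rho^{\val(\cH)},
\qquad
2\delta^2\le-\log\rho\le\frac{2\delta^2}{\rho^2}.
\end{equation}

\subsection{Example}

Take the line $1$--$2$--$3$. If $R=\{2\}$, agent $2$ reads $s_1$ and $s_3$ in the first period. She then draws from $Z^*$ forever, and both urns converge to $Z^*$.

If $R=\{1\}$, agent $1$ reads only $s_2$. After one period, urn $2$ holds three balls, of colors $s_2$, $X_1^1$ and $s_3$. The unknown signal $s_3$ shifts the probability of the next draw by $1/3$. From then on it is diluted, both by the draws of agent $1$ herself and by random draws of agent $3$ that she does not see. Theorem~\ref{th:dom} shows that infinitely many observations do not make up for this dilution.

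\section{Results}

\subsection{Emergence of consensus}

We use the maximum principle in the following form. Suppose that a function on $V$ vanishes on a nonempty set, and at every other vertex is at most its average over the neighbors. Then it is nonpositive.

\begin{theorem}\label{th:cons}
There is a random variable $\bar Z$ such that $Z_i^t\to\bar Z$ almost surely for all $i\in V$. For every $r\in R$, $\bar Z=\PP(\theta=1\mid\cF_r)$.
\end{theorem}

\begin{proof}
For $r\in R$, the martingale $Z_r^t$ converges to $h_r=\PP(\theta=1\mid\cF_r)$. Extend $h$ to $V$ so that $h_i$ is the average of $h$ over $N(i)$ for every $i\notin R$. The strong law for bounded martingale differences gives
\begin{equation}\label{eq:slln}
\frac1t\sum_{\tau=1}^t\bigl(X_j^\tau-Z_j^{\tau-1}\bigr)\to0\quad\text{almost surely, for all }j\in V.
\end{equation}
By \eqref{eq:urn} and \eqref{eq:slln}, for $i\notin R$ the number $\limsup_t Z_i^t$ is at most the average of $\limsup_tZ_j^t$ over $j\in N(i)$. The maximum principle gives $\limsup_tZ_i^t\le h_i$. The lower limit is treated in the same way, so $Z_i^t\to h_i$.

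Let $L_i=\E(\theta-h_i)^2$. We claim that for every $i\in V$,
\begin{equation}\label{eq:imit}
\sum_{j\in N(i)}(L_j-L_i)=\sum_{j\in N(i)}\E(h_j-h_i)^2 .
\end{equation}
The two sides differ by $2\E\bigl[(\theta-h_i)\sum_{j\in N(i)}(h_i-h_j)\bigr]$. If $i\notin R$, the inner sum is zero. If $i\in R$, each $h_j$ with $j\in N(i)$ is the limiting frequency of the black draws of $j$. It is therefore $\cF_i$-measurable, and the expectation is zero. This proves \eqref{eq:imit}. The left sides of \eqref{eq:imit} sum to zero over $i$, so $h_i=h_j$ almost surely on every edge.
\end{proof}

We write $\val(G,R)$ for the value of the sigma-field generated by $\bar Z$. Since $\PP(\theta=1\mid\bar Z)=\bar Z$, it satisfies $\rho^{\val(G,R)}=2\,\E\sqrt{\bar Z(1-\bar Z)}$.

\subsection{Pooling of information}

The Bayesians do not share their observations. Still, the consensus does at least as well as any sum of scores that they could compute separately. Let $\cA$ be the closure in $L^2$ of the space of sums $\sum_{r\in R}Y_r$ with $Y_r\in L^2(\cF_r)$. This closed linear space contains the constants, and the signals and draws of all agents in $N[R]$.

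\begin{lemma}\label{le:pool}
We have $\rho^{\val(G,R)}=\min_{Y\in\cA}\E\,e^{-\sigma Y}$. In particular, $\val(G,R)\ge|N[R]|$.
\end{lemma}

\begin{proof}
Let $\Lambda=\frac12\log\bigl(\bar Z/(1-\bar Z)\bigr)$. It is bounded by \eqref{eq:bdd}, and it lies in $\cA$. By Theorem~\ref{th:cons}, for every $r\in R$,
\[
\E[e^{-\sigma\Lambda}\mid\cF_r]=2\sqrt{\bar Z(1-\bar Z)},\qquad
\E[\sigma e^{-\sigma\Lambda}\mid\cF_r]=\bar Ze^{-\Lambda}-(1-\bar Z)e^{\Lambda}=0 .
\]
So $\sigma e^{-\sigma\Lambda}$ is orthogonal to $\cA$. For $Y\in\cA$, convexity gives $e^{-\sigma Y}\ge e^{-\sigma\Lambda}\bigl(1-\sigma(Y-\Lambda)\bigr)$, and taking expectations proves the formula. The score $Y=\frac\lambda2\sum_{j\in N[R]}(2s_j-1)$ has $\E\,e^{-\sigma Y}=\rho^{|N[R]|}$.
\end{proof}

\subsection{Complete aggregation}

\begin{theorem}\label{th:dom}
We have $\bar Z=Z^*$ almost surely if and only if $R$ is dominating.
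\end{theorem}

\begin{proof}
Recall that $\bar Z=\E[Z^*\mid\cF_r]$. As $p\mapsto\sqrt{p(1-p)}$ is strictly concave, $\val(G,R)\le N$, with equality exactly when $\bar Z=Z^*$ almost surely. If $R$ is dominating, Lemma~\ref{le:pool} gives equality.

Now let $v\notin N[R]$, so that $v$ and her neighbors are urn agents. Consider the sequence of all draws other than $X_v^1$. Let $P$ be its law given that all signals are white, and $Q$ its law given that only $s_v$ is black. No Bayesian sees $X_v^1$. Along a common history, the probabilities $p_i^t$ and $q_i^t$ of a black draw under $P$ and $Q$ therefore agree, except for $i\in N[\{v\}]$ and $t\ge1$, where
\[
q_i^t=p_i^t+1/S_i^t .
\]
These $q_i^t$ lie in $(0,1)$. Indeed, a neighbor of $v$ has a white initial ball, and $v$ receives white balls in the first period. Under $P$ they converge to $\bar Z\in[\eta,1-\eta]$. Hence
\[
\Gamma=\sum_{t\ge1}\sum_{i\in N[\{v\}]}\frac{(p_i^t-q_i^t)^2}{q_i^t(1-q_i^t)}<\infty\qquad P\text{-almost surely.}
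\]

This implies $P\ll Q$ by a standard argument. List the draws in order of time. Let $P_K$ use the probabilities $p$ until the first draw whose term would take the partial sum of $\Gamma$ above $K$, and use $q$ from that draw on. A draw made with $p$ in place of $q$ multiplies the density by a factor whose conditional second moment under $Q$ is $1+(p-q)^2/(q(1-q))$. So the densities of $P_K$ with respect to $Q$ have second moments at most $e^K$, and $P_K\ll Q$. Finally, $P$ and $P_K$ agree on $\{\Gamma\le K\}$, and $K$ is arbitrary.

If $\bar Z=Z^*$ almost surely, then for $r\in R$ the event $\{Z_r^t\to\eta\}$ has probability one under $P$ and zero under $Q$. This contradicts $P\ll Q$.
\end{proof}

\section{Limit Accuracy}

When $R$ is not dominating, some information is lost. This section measures how much is kept.

\subsection{Learning from the hidden population}

Call the agents of $H=V\setminus N[R]$ \emph{hidden}, and let
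\[
\vol(H)=\sum_{i\in H}d_i,\qquad \Delta_H=\max_{i\in V}|N(i)\cap H| .
\]
Thus $\Delta_H$ is the largest hidden audience of any agent.

\begin{theorem}\label{th:lower}
If $R$ and $H$ are nonempty, then
\[
\val(G,R)\ \ge\ \frac{\alpha(1-\alpha)}{400}\cdot\frac{\vol(H)}{\Delta_H}.
\]
\end{theorem}

If many edges leave $H$, the Bayesians see many signals directly. If few do, the average hidden signal is stored in modes that fade slowly enough to be measured from outside. We prepare the proof with two lemmas.

Write $W=\vol(H)$ and $\Delta=\Delta_H\ge1$. For $i\in H$ let $b_i=|N(i)\setminus H|$, and put $b=\sum_{i\in H}b_i$. On $\mathbb R^H$, let $|\cdot|$ be the Euclidean norm, and let $\|\cdot\|$ be the norm of the inner product $\langle x,y\rangle=\sum_id_ix_iy_i$. Let $A$ be the adjacency matrix of the graph induced on $H$, let $D=\operatorname{diag}(d_i)_{i\in H}$, and let $M=D^{-1}A$.

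The matrix $M$ is a self-adjoint contraction for $\langle\cdot,\cdot\rangle$. By the maximum principle, $1$ is not an eigenvalue. The vector $(I-M)\one$ has entries $b_i/d_i$, and the Cauchy--Schwarz inequality gives $(Ax)_i^2\le d_i\sum_{j\in N(i)\cap H}x_j^2$. Therefore
\begin{equation}\label{eq:norms}
\|\one\|^2=W,\qquad \|(I-M)\one\|^2\le\langle\one,(I-M)\one\rangle=b,\qquad \|Mx\|\le\sqrt\Delta\,|x| .
\end{equation}
Decompose $\one=\sum_\mu f_\mu$, where $\mu$ runs over the distinct eigenvalues of $M$ and $Mf_\mu=\mu f_\mu$.

We first remove the influence of the visible agents. For $i\in H$ and $t\ge0$, define recursively
\begin{equation}\label{eq:forecast}
\hat Z_i^t=\frac1{S_i^t}\Bigl(\frac12+\sum_{\tau=1}^t\Bigl[\sum_{j\in N(i)\cap H}\hat Z_j^{\tau-1}+\sum_{j\in N(i)\setminus H}X_j^\tau\Bigr]\Bigr).
\end{equation}
These variables take values in $[0,1]$. They are affine in the draws of $N[R]$, so they lie in $\cA$. With all vectors restricted to $H$, set for $t\ge1$
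\[
z(t)=Z^t-\hat Z^t,\quad y(t)=\sum_{\tau=1}^t(X^\tau-\hat Z^{\tau-1}),\quad
\xi(1)=s-\tfrac12\one,\quad \xi(t+1)=X^{t+1}-Z^{t}.
\]
Subtracting \eqref{eq:forecast} from \eqref{eq:urn} gives a linear system in which the Bayesians no longer appear:
\begin{equation}\label{eq:sys}
y(1)=\xi(1),\qquad (I+tD)z(t)=\xi(1)+Ay(t),\qquad y(t+1)=y(t)+z(t)+\xi(t+1).
\end{equation}
The middle equation says that $z(t)=My(t)/t+e(t)$, where
\begin{equation}\label{eq:e}
e(t)=\frac1tD^{-1}\bigl(\xi(1)-z(t)\bigr).
\end{equation}
Put $u(1)=\xi(1)$ and $u(t+1)=\xi(t+1)+e(t)$. Then $y(t+1)=(I+M/t)y(t)+u(t+1)$, so
\begin{equation}\label{eq:modes}
\langle f_\mu,y(t)\rangle=\sum_{\tau=1}^t\langle f_\mu,u(\tau)\rangle\prod_{j=\tau}^{t-1}\Bigl(1+\frac\mu j\Bigr).
\end{equation}

Let $g_\mu(t)=\prod_{j=1}^{t-1}(1+\mu/j)$. For $0\le\mu\le1$ we have $t^\mu\le g_\mu(t)\le3t^\mu$. The vectors $\xi(t)$, $t\ge2$, are bounded martingale differences, and each coordinate of $e(t)$ is at most $2/t$ in absolute value. So for each eigenvalue $\mu>1/2$, the series
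\[
T_\mu=\sum_{t\ge1}\frac{\langle f_\mu,u(t)\rangle}{g_\mu(t)}
\]
converges in $L^2$. Although it is built from hidden variables, the Bayesians can jointly recover it without error.

\begin{lemma}\label{le:slow}
For every eigenvalue $\mu>1/2$ of $M$, we have $T_\mu\in\cA$.
\end{lemma}

\begin{proof}
In this proof $O(\cdot)$ refers to the $L^2$ norm as time grows, with constants that may depend on the network. For $\mu>1/2$, the tail of the series $T_\mu$ after time $t$ is $O(t^{1/2-\mu})$. Hence \eqref{eq:modes} gives $\langle f_\mu,y(t)\rangle=g_\mu(t)T_\mu+O(\sqrt t)$. For $\mu\le1/2$, the product in \eqref{eq:modes} lies between $0$ and $3\sqrt{t/\tau}$, so $\langle f_\mu,y(t)\rangle=O(\sqrt{t\log t})$.

Let $U=N[R]\setminus R$ be the set of visible urn agents. Every edge that leaves $H$ ends in $U$. So $\sum_{i\in U}B_i^t$ equals $\sum_{j\in H}b_j\sum_{\tau\le t}X_j^\tau$ plus a sum of signals and draws of $N[R]$. Up to an element of $\cA$, it therefore equals
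\[
\sum_{j\in H}b_jy_j(t)=\langle(I-M)\one,y(t)\rangle=\sum_\mu(1-\mu)\langle f_\mu,y(t)\rangle .
\]
For $i\in U$ we have $B_i^t=S_i^tZ_i^t$ and $X_i^{t+1}\in\cA$. It follows that
\[
\Phi(t)=\sum_\mu(1-\mu)\langle f_\mu,y(t)\rangle+\sum_{i\in U}S_i^t\bigl(X_i^{t+1}-Z_i^t\bigr)\in\cA .
\]
The last sum is a martingale difference of size $O(t)$, so its average over $n\le t<2n$ is $O(\sqrt n)$. Averaging $\Phi$ over this range yields an element of $\cA$ of the form
\[
\sum_{\mu>1/2}(1-\mu)\,\bar g_\mu(n)\,T_\mu+O\bigl(\sqrt{n\log n}\bigr),\qquad n^\mu\le \bar g_\mu(n)\le 6n^\mu .
\]
Now take the eigenvalues $\mu>1/2$ in decreasing order. Subtract the terms of the larger eigenvalues, which lie in $\cA$ by induction, and divide by $(1-\mu)\bar g_\mu(n)>0$. The result converges to $T_\mu$ in $L^2$, and $\cA$ is closed.
\end{proof}

The score that we use is
\[
T=\sum_{\mu\ge3/4}\mu T_\mu=\sum_{t\ge1}\langle v(t),Mu(t)\rangle,\qquad v(t)=\sum_{\mu\ge3/4}\frac{f_\mu}{g_\mu(t)} .
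\]
By orthogonality, $\|v(t)\|\le\sqrt W\,t^{-3/4}$. Through \eqref{eq:sys} and \eqref{eq:e}, the partial sum $T_n=\sum_{t\le n}\langle v(t),Mu(t)\rangle$ is a deterministic linear form in $\omega=(\xi(1),\dots,\xi(n))$. We now let $\omega$ be an arbitrary real vector.

\begin{lemma}\label{le:snr}
For every $n\ge1$ and every $\omega$, we have $|T_n(\omega)|\le12\sqrt{W\Delta}\,|\omega|$. If $b\le W/400$, then $T_n(\one,0,\dots,0)\ge W/3$.
\end{lemma}

\begin{proof}
Let $a(t)=D^{-1}\xi(1)+My(t)$. By \eqref{eq:sys}, $z(t)=(D^{-1}+tI)^{-1}a(t)$, so $\|z(t)\|\le\|a(t)\|/t$. Also $a(t+1)=a(t)+Mz(t)+M\xi(t+1)$. With \eqref{eq:norms}, this gives
\[
\frac{\|a(t+1)\|}{t+1}\le\frac{\|a(t)\|}{t}+\frac{\sqrt\Delta\,|\xi(t+1)|}{t+1}.
\]
Since $\|D^{-1}\xi(1)\|\le|\xi(1)|$, we obtain
\[
\|z(t)\|\le|\xi(1)|+\sqrt\Delta\sum_{\tau\le t}\frac{|\xi(\tau)|}{\tau}\le3\sqrt\Delta\,|\omega|,
\qquad \|e(t)\|\le\frac{4\sqrt\Delta\,|\omega|}{t}.
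\]
Therefore
\[
|T_n(\omega)|\le\sqrt{W\Delta}\Bigl(\sum_{t\le n}t^{-3/4}|\xi(t)|+4|\omega|\sum_{t\ge1}t^{-7/4}\Bigr)
\le\Bigl(\sqrt3+\frac{28}3\Bigr)\sqrt{W\Delta}\,|\omega| ,
\]
which proves the first claim.

Now take $\omega=(\one,0,\dots,0)$ and let $w(t)=\one-z(t)$. Then $y(t)=t\one-\sum_{1\le\tau<t}w(\tau)$, and \eqref{eq:sys} becomes
\[
(D^{-1}+tI)\,w(t)=t(I-M)\one+M\sum_{1\le \tau<t}w(\tau).
\]
So $\|w(t)\|\le\sqrt b+\frac1t\sum_{\tau<t}\|w(\tau)\|$. By induction, $\|w(t)\|\le\sqrt b\,(1+\frac12+\dots+\frac1t)$. Hence $\|e(t)\|\le\sqrt b\,(1+\log t)/t$.

By \eqref{eq:norms}, $\sum_\mu(1-\mu)\|f_\mu\|^2=b$, so $\sum_{\mu<3/4}\|f_\mu\|^2\le4b$. The first term of $T_n$ is thus $\sum_{\mu\ge3/4}\mu\|f_\mu\|^2\ge\frac34(W-4b)$. Since $\sum_{t\ge1}(1+\log t)t^{-7/4}\le1+\frac43+\frac{16}9<5$, we conclude that
\[
T_n(\omega)\ge\tfrac34(W-4b)-5\sqrt{Wb}\ge W/3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
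We have $b\le\Delta\,|N[R]|$. If $b>W/400$, Lemma~\ref{le:pool} gives $\val(G,R)\ge|N[R]|>W/(400\Delta)$.

Suppose that $b\le W/400$. Given $\theta$, the coordinates of $\xi(1)$ are independent with mean $\sigma\delta$. For $t\ge2$, given $\cG_{t-1}$, those of $\xi(t)$ are independent with mean zero. Each lies conditionally in an interval of length one. By Lemma~\ref{le:snr}, $\E[\sigma T_n\mid\theta]\ge\delta W/3$, and the squares of the coefficients of $T_n$ sum to at most $144W\Delta$. Hoeffding's lemma, applied period by period, gives for every $x>0$
\[
\E\,e^{-x\sigma T_n}\le\exp\bigl(-x\delta W/3+18x^2W\Delta\bigr).
\]
Take $x=\delta/(108\Delta)$. Fatou's lemma, along a subsequence on which $T_n\to T$ almost surely, extends the bound to $T$. Since $xT\in\cA$ by Lemma~\ref{le:slow}, Lemma~\ref{le:pool} gives
\[
\rho^{\val(G,R)}\le\exp\Bigl(-\frac{\delta^2W}{648\,\Delta}\Bigr).
\]
By \eqref{eq:err}, $\val(G,R)\ge\rho^2W/(1296\Delta)=\alpha(1-\alpha)W/(324\Delta)$.
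\end{proof}

\subsection{What a hub transmits}

The upper bound does not require the members of $R$ to be Bayesian. A \emph{policy} chooses their displayed colors, in each period, as measurable functions of the signals of $R$, the past draws of $N[R]$ and an independent random seed. It may thus coordinate them centrally and have them lie. The other agents still follow \eqref{eq:urn}. Let $\cH_R$ be generated by the seed, the signals of $R$ and all draws of $N[R]$. Bayesian behavior is one such policy, and for it $\val(G,R)\le\val(\cH_R)$.

Under any policy, $\cH_R$ also determines the long-run beliefs of the urn agents. To see this, define $\hat Z$ by \eqref{eq:forecast} with $V\setminus R$ in place of $H$. It is $\cH_R$-measurable. By \eqref{eq:slln} for the urn agents, the maximum principle applies to $\limsup_t|Z_i^t-\hat Z_i^t|$, extended by zero on $R$. So $Z_i^t-\hat Z_i^t\to0$ almost surely. A bound on $\val(\cH_R)$ therefore limits what a policy can teach as well as what it can learn.

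From now on, fix $\bar\alpha\in(1/2,1)$ and assume that $\alpha\le\bar\alpha$. The letter $C$ denotes constants that depend only on $\bar\alpha$. Note that $\lambda\le C\delta$.

\begin{theorem}\label{th:upper}
Let $R$ be nonempty, and let $F\subseteq V\setminus N[R]$ be a set of agents of degree one. Suppose that every agent $c$ with a neighbor in $F$ has at least $d_c/3$ neighbors in $F$. Then, for $\alpha\in(1/2,\bar\alpha]$ and under any policy,
\[
\val(\cH_R)\le C\,(N-|F|).
\]
\end{theorem}

Call the agents of $F$ \emph{followers} and their neighbors \emph{hubs}. Hubs are urn agents. They lie outside $F$, because $G$ is connected and $F\ne V$. Let hub $c$ have $\ell_c$ followers, of whom $K_c$ have a black signal, and put $x_c=|2K_c-\ell_c|$. By the \emph{record} we mean the signals and draws of $V\setminus F$.

Permuting the followers of a hub does not change the joint law of the state, the seed and the record. So we may give the black signals to the first $K_c$ followers. Given $x_c$, two configurations remain, namely $K_c=(\ell_c\pm x_c)/2$. They differ at exactly $x_c$ followers. Given $\theta$ and all the $x_c$, the signs are independent, and
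\[
\PP(\text{$c$ has sign }+\mid\theta,x_c)=\frac{1+\sigma\kappa_c}2,\qquad\kappa_c=\tanh\frac{\lambda x_c}2 .
\]
When $x_c=0$, the sign is a fair coin with no effect.

Before her draw at time $t$, a follower $l$ of $c$ holds $t$ balls. Ball $0$ is her signal, and ball $\tau\in\{1,\dots,t-1\}$ has color $X_c^\tau$. We let her draw ball $J_l^t$, where the indices $J_l^t$ are uniform and independent of each other and of the signals, the state and the seed. The collection $\zeta$ of the seed, the $x_c$ and the $J_l^t$ is independent of $\theta$. Given $\zeta$ and the record up to time $t$, the belief of hub $c$ takes one of two values $Z_c^{t,+}$ and $Z_c^{t,-}$, according to its sign.

\begin{lemma}\label{le:hub}
Fix a hub $c$ with $\ell$ followers. Condition on $\theta=1$, on $x_c=x$ with $x\le\bar\alpha\ell$, and on either sign of $c$. Then
\[
\E\sum_{t\ge1}\frac{(Z_c^{t,+}-Z_c^{t,-})^2}{\min_\pm Z_c^{t,\pm}(1-Z_c^{t,\pm})}\le C\,\frac{x^2}{\ell^2}.
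\]
\end{lemma}

\begin{proof}
We first bound the denominator, whatever the rest of the network does. Let $\varepsilon=(1-\bar\alpha)/2$. In both configurations, at least $\varepsilon\ell$ followers show black in the first period. Let $m_t$ be the number of black draws of $c$ up to time $t$, and let
\[
Y_t=\varepsilon+\frac1\ell\,\#\bigl\{(l,\tau):\ l\text{ follows }c,\ \tau\le t,\ J_l^\tau\ge1,\ X_c^{J_l^\tau}=1\bigr\}.
\]
In both configurations, urn $c$ holds at least $\ell Y_t$ black balls at time $t\ge1$. Since $\ell t\le S_c^t\le4\ell t$, we have $Z_c^{t,\pm}\ge Y_t/(4t)$.

Use the filtration in which the indices $J_l^t$ are revealed at time $t$. The increments of $m_t$ and $Y_t$ lie in $[0,1]$. Their conditional means are at least $Y_t/(4t)$ and exactly $m_t/(t+1)$, respectively. So $Q_t=m_t+Y_t\ge\varepsilon$ has increments in $[0,2]$ with conditional mean at least $Q_t/(4t)$. Writing $\E_t$ for the expectation given the past, we get
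\[
\E_t\frac1{Q_{t+1}}\le\frac1{Q_t}-\frac{\E_t(Q_{t+1}-Q_t)}{Q_t(Q_t+2)}\le\frac1{Q_t}\Bigl(1-\frac\gamma t\Bigr),\qquad\gamma=\frac{\varepsilon}{4(\varepsilon+2)} .
\]
Hence $\E\,Q_t^{-1}\le Ct^{-\gamma}$.

Next, $\ell Y_{2t}$ is at least the number of pairs $(l,\tau)$ with $t<\tau\le2t$ for which $J_l^\tau$ points to one of the first $m_t$ black draws of $c$. Given the past at time $t$, this number is a sum of independent indicators with total mean at least $\ell m_t/2$. If $m_t\ge1$, Chebyshev's inequality shows that $Y_{2t}<m_t/4$ has conditional probability at most $8/m_t$. Thus $\E_tY_{2t}^{-2}\le16/m_t^2+8/(\varepsilon^2m_t)$. We use this bound when $m_t\ge Q_t/2$, and otherwise use $Y_{2t}\ge Y_t\ge Q_t/2$. In both cases $\E_tY_{2t}^{-2}\le C/Q_t$. Since $Y_t$ is nondecreasing and at least $\varepsilon$,
\[
\E\,Y_t^{-2}\le Ct^{-\gamma}\qquad\text{for all }t\ge1 .
\]
The same argument for white balls gives $1-Z_c^{t,\pm}\ge Y'_t/(4t)$, with $\E\,(Y_t')^{-2}\le Ct^{-\gamma}$.

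For the numerator, $Z_c^{t,+}-Z_c^{t,-}=D_t/S_c^t$. Here $D_t$ counts the occasions up to time $t$ on which one of the $x$ differing followers draws her ball $0$. For one follower, this count is a sum of independent indicators with means $1,\frac12,\dots,\frac1t$. By Minkowski's inequality, $(\E D_t^4)^{1/4}\le Cx(1+\log t)$. By the Cauchy--Schwarz inequality, the $t$-th term of the series has expectation at most
\[
\frac4{\ell^2t}\,\E\Bigl[D_t^2\Bigl(\frac1{Y_t}+\frac1{Y'_t}\Bigr)\Bigr]\le C\,\frac{x^2}{\ell^2}\,\frac{(1+\log t)^2}{t^{1+\gamma/2}} ,
\]
and these bounds are summable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Fix a horizon $n$, and let $\cH^n$ be generated by $\zeta$ and the record up to time $n$. Let $q_c^\pm$ be the product, over $1\le t<n$, of the probabilities that the beliefs $Z_c^{t,\pm}$ give to the recorded draws $X_c^{t+1}$. Among the agents outside $F$, only the hubs see followers. So the probability of a record, given $\zeta$ and $\theta$, is
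\[
\Psi\cdot\prod_{i\notin F}\PP(s_i\mid\theta)\cdot\prod_{c}\Bigl(\frac{1+\sigma\kappa_c}2\,q_c^++\frac{1-\sigma\kappa_c}2\,q_c^-\Bigr),
\]
where $\Psi$ depends only on the record and the seed. With $u_c=(q_c^+-q_c^-)/(q_c^++q_c^-)$, the log-likelihood ratio of the two states on $\cH^n$ is
\begin{equation}\label{eq:llr}
L=\lambda\sum_{i\notin F}(2s_i-1)+\sum_c2\artanh(\kappa_cu_c).
\end{equation}
Given $\theta=1$, each signal contributes $2\delta\lambda\le C\delta^2$ to the mean of $L$. We show that each hub also contributes at most $C\delta^2$.

Fix a hub and drop the index $c$. Let $\nu^\pm$ be the law of the record up to time $n$, given $\zeta$, $\theta=1$ and the sign $\pm$ for this hub. Put $\nu=(\nu^++\nu^-)/2$. By the product form, $\nu^\pm=(1\pm u)\nu$, and the law given only $\zeta$ and $\theta=1$ is $(1+\kappa u)\nu$. The measure $(1-\kappa u)\nu$ is also a probability. The conditional contribution of the hub is therefore a Kullback--Leibler divergence, which we bound by adding the reverse divergence:
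\[
\E[2\artanh(\kappa u)\mid\zeta,\theta=1]=\KL\bigl((1+\kappa u)\nu\,\big\|\,(1-\kappa u)\nu\bigr)\le\int4\kappa u\artanh(\kappa u)\,d\nu .
\]

We bound the last integral in two ways. Since $|u|\le1$, it is at most $4\kappa\artanh\kappa\le\lambda^2\ell^2$. Since $\artanh$ is odd and is convex on $[0,1)$, it is also at most
\[
\kappa^2\int4u\artanh(u)\,d\nu=\kappa^2\bigl(\KL(\nu^+\|\nu^-)+\KL(\nu^-\|\nu^+)\bigr).
\]
The likelihood ratio of $\nu^+$ to $\nu^-$ is $q^+/q^-$. So each of these two divergences is an expected sum of divergences between Bernoulli laws with means $Z_c^{t,+}$ and $Z_c^{t,-}$. For Bernoulli laws with means $p$ and $p'$, the divergence is at most $(p-p')^2/(p'(1-p'))$. When $x\le\bar\alpha\ell$, Lemma~\ref{le:hub} thus bounds the average of the second expression over the other components of $\zeta$ by $C\kappa^2x^2/\ell^2$. Altogether, the hub contributes at most
\begin{equation}\label{eq:hubtotal}
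C\,\frac{\E[\kappa^2x^2]}{\ell^2}+\lambda^2\ell^2\,\PP(x>\bar\alpha\ell).
\end{equation}

Hoeffding's inequality gives $\PP(x>\bar\alpha\ell)\le2e^{-(1-\bar\alpha)^2\ell/2}$, so the second term is at most $C\delta^2$. For the first, binomial moments give $(\E x^4)^{1/4}\le C(\sqrt\ell+\delta\ell)$. If $\delta^2\ell\le1$, use $\kappa\le\lambda x/2$ and $\E x^4\le C\ell^2$. If $\delta^2\ell>1$, use $\kappa\le1$ and $\E x^2\le C\delta^2\ell^2$. In both cases \eqref{eq:hubtotal} is at most $C\delta^2$.

There are at most $N-|F|$ hubs. By \eqref{eq:llr} and Jensen's inequality,
\[
\beta(\cH^n)=\E[e^{-L/2}\mid\theta=1]\ge\exp\bigl(-C\delta^2(N-|F|)\bigr).
\]
Martingale convergence extends this bound to $\cH^\infty$, which contains $\cH_R$. The theorem follows from $-\log\rho\ge2\delta^2$.
\end{proof}

\subsection{The square-root law}

The \emph{greedy placement} starts from $R=\emptyset$. In each of $k$ steps, it adds an agent outside $R$ who has the largest number of neighbors outside $N[R]$.

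\begin{theorem}\label{th:main}
Let $N\ge2$, $1\le k\le N$ and $1/2<\alpha\le\bar\alpha<1$.
\begin{enumerate}
\item On every connected network with $N$ agents, the greedy placement of $k$ Bayesians satisfies
\[
\val(G,R)\ge\frac{\alpha(1-\alpha)}{800}\sqrt{kN}.
\]
\item There is a tree with $N$ agents, depending only on $N$ and $k$, on which every set $R$ of $k$ agents and every policy satisfy
\[
\val(\cH_R)\le C\sqrt{kN},
\]
where $C$ depends only on $\bar\alpha$. In particular, $\val(G,R)\le C\sqrt{kN}$ for every placement of $k$ Bayesians.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) If $|N[R]|\ge\frac12\sqrt{kN}$, Lemma~\ref{le:pool} suffices. Otherwise $|N[R]|<N/2$, so $\vol(H)\ge|H|>N/2$. The hidden set only shrinks during the placement, and members of $R$ have no hidden neighbors. So each step removed at least $\Delta_H$ agents from the hidden set, where $H$ is its final value. Hence $k\Delta_H\le|N[R]|\le\sqrt{kN}$, and $\vol(H)/\Delta_H\ge\frac12\sqrt{kN}$. Now apply Theorem~\ref{th:lower}.

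(2) Let $m=\lfloor\sqrt{N/k}\rfloor\ge1$ and $h=\lfloor N/(m+1)\rfloor\ge1$. Take $h$ stars with $m$ leaves each, and join their centers in a path. Attach the remaining agents, of whom there are at most $m$, as leaves of the first star. Given $R$, let $F$ consist of the leaves of the stars that contain no member of $R$. Then $F$ is disjoint from $N[R]$. A center with $\ell$ leaves has degree at most $\ell+2\le3\ell$, so Theorem~\ref{th:upper} applies. Finally, $N-|F|\le h+2mk\le3\sqrt{kN}$.
\end{proof}

\begin{corollary}\label{co:threshold}
Let $\alpha_N\in(1/2,\bar\alpha]$ and $1\le k_N\le N$. Then, as $N\to\infty$,
\[
\max_{G}\ \min_{|R|=k_N}\E|\bar Z-\theta|\to0
\quad\text{if and only if}\quad k_N\,N\,(2\alpha_N-1)^4\to\infty ,
\]
where the maximum is over connected networks with $N$ agents.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:main} and \eqref{eq:err}, this error lies between $\frac12e^{-C\delta^2\sqrt{kN}}$ and $\frac12e^{-\delta^2\sqrt{kN}/C}$.
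\end{proof}

By comparison, an observer of all the signals learns the state as soon as $N(2\alpha_N-1)^2\to\infty$. It remains to justify the other two rows of Table~\ref{tab}.

\begin{corollary}\label{co:table}
Let $1/2<\alpha\le\bar\alpha<1$.
\begin{enumerate}
\item If $G$ has average degree $\bar d$ and maximal degree $d_{\max}$, then every nonempty $R$ satisfies
\[
\frac{\alpha(1-\alpha)}{800}\cdot\frac{\bar d}{d_{\max}}\,N\le\val(G,R)\le N .
\]
\item The minimum of $\val(G,R)$ over connected networks with $N$ agents and sets of size $k\in\{1,\dots,N\}$ lies between $k$ and $Ck$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) The upper bound was noted in the proof of Theorem~\ref{th:dom}, and it is attained if $H$ is empty. Otherwise, $\bar dN/d_{\max}\le|N[R]|+\vol(H)/\Delta_H$, and we combine Lemma~\ref{le:pool} with Theorem~\ref{th:lower}.

(2) Lemma~\ref{le:pool} gives the lower bound. If $k\le\frac23(N-1)$, put the Bayesians on $k$ leaves of a star and apply Theorem~\ref{th:upper} with $F$ the set of the other leaves. Otherwise, $\val(G,R)\le N\le3k$.
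\end{proof}

\section{Future Work}

Our results concern limit beliefs and give no rate. Lemma~\ref{le:slow} separates modes whose growth exponents may be very close, and this can take a long time. A natural next question is how many signals $k$ Bayesians can collect, and pass on to the urn agents, within a number of periods that is polynomial in $N$.

We have also assumed that the Bayesians know the network and that all other agents follow the urn rule. We do not treat the strategic disinformers who motivate \citet{M22}. A hidden disinformer could distort the slow modes on which Theorem~\ref{th:lower} relies. It would be useful to know how many Bayesians are needed to offset one such agent.

\end{document}
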